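# A Short Proof of the Regret Bound for Hybrid Stochastic-Adversarial On-line Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hybrid on-line binary classification the inputs are random, while the labels are chosen by an adversary and revealed after each prediction. For i.i.d. inputs and a hypothesis space of VC dimension $d$, Lazaric and Munos proved that their epoch-based forecaster has regret of order $\sqrt{nd\log(en/d)}$ over $n\ge d\ge1$ rounds, up to a confidence term. We give a short proof for the same algorithm, in which the only result quoted is Sauer's lemma. Uniform convergence is replaced by one observation about a random ordering, which covers all epochs at once. The resulting bound has smaller constants, has no $\log\log n$ term, and holds for exchangeable inputs.

## 1 Introduction

**Motivation and relevance.** Finite VC dimension is enough for classification when examples are i.i.d., but not when an adversary chooses them. Many problems lie between the two cases. A mail filter, for instance, may see a stable population of messages while its user keeps changing her mind about which ones she wants. Lazaric and Munos [1] showed that random inputs alone restore the VC rate. Their main theorem¹ states that, with probability at least $1-\alpha$, the regret of the algorithm EStochAd satisfies

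$$
R_n\le c_1\sqrt{nd\log\frac{en}{d}}+c_2\sqrt{n\log\frac{12(\lfloor\log_2 n\rfloor+1)}{\alpha}},\tag{1}
$$

where $c_1=18+10\sqrt2$, $c_2=18(\sqrt2+1)$, and $n\ge d\ge1$ is implicit.

The difficulty is that the algorithm selects its experts using past inputs and then runs them on future ones. In [1] this gap is bridged by applying the VC uniform convergence theorem twice in each epoch, from the past to the input distribution and from that distribution to the future.

**What is done here.** We prove (1) without any reference to the input distribution. The observation is that *two hypotheses which first disagree at time $\tau$ are unlikely to disagree often before time $2\tau$*. Section 2 sets up the problem. Section 3 recalls the algorithm and gives the whole proof, including the analysis of exponential weights. Section 4 compares it with earlier arguments, and Section 5 concludes.

¹ The workshop volume containing [1] has one other result designated as a main theorem: Xu, Mannor and Caramanis show that robustness implies generalization. It leaves little to simplify. Robustness makes the positive part of test loss minus training loss tend to zero in probability, and since the loss is bounded, its mean tends to zero too.

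## 2 The Problem

Let $\mathcal H$ be a nonempty set of hypotheses $h:\mathcal X\to\{0,1\}$, and fix a horizon $n$, which the learner need not know. The *pattern* of $h$ on a list of points is the list of its predictions. Let $N$ be the largest number of patterns that $\mathcal H$ has on $n$ points. Sauer's lemma [2] states that if $\mathcal H$ has VC dimension $d$ and $1\le d\le n$, then

$$
N\le\sum_{i=0}^d\binom ni\le\Big(\frac{en}{d}\Big)^d.\tag{2}
$$

Logarithms are natural unless a base is shown. As usual, the events considered are assumed measurable.

**The protocol.** The inputs $x_1,\dots,x_n$ are *exchangeable*, meaning that permuting them does not change their joint law. This includes the i.i.d. case. Round $t$ has three steps.

1. The input $x_t$ is shown.
2. The adversary fixes a hidden label $y_t\in\{0,1\}$, which may depend on $x_t$ and on all earlier play.
3. The learner draws $h_t\in\mathcal H$ with fresh randomness, predicts $h_t(x_t)$, and then sees $y_t$.

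With $\ell_t(h)=\mathbb I\{h(x_t)\ne y_t\}$, the regret is

$$
R_n=\sum_{t=1}^n\ell_t(h_t)-\min_{h\in\mathcal H}\sum_{t=1}^n\ell_t(h).
$$

## 3 The Hybrid Algorithm and Its Regret

Epoch $k$, for $0\le k\le\lfloor\log_2 n\rfloor$, is the set of rounds $I_k=\{t\le n:2^k\le t<2^{k+1}\}$.

> **Algorithm 1 (EStochAd [1]).** At the start of epoch $k$, form $H_k\subseteq\mathcal H$ by choosing an arbitrary representative of each pattern on $x_1,\dots,x_{2^k-1}$. Give each representative weight 1, and set $N_k=|H_k|$ and $\eta_k=\sqrt{2(\log N_k)/2^k}$.
>
> In each round $t\in I_k$, draw $h_t$ from the distribution $p_t$ on $H_k$ proportional to the weights. Once $y_t$ is seen, multiply the weight of each $g\in H_k$ by $e^{-\eta_k\ell_t(g)}$.

We use only two properties of $H_k$: its size is at most $N$, and every $h\in\mathcal H$ agrees with some member of $H_k$ in all rounds before $2^k$. Both still hold if $x_{2^k}$ is also used to form $H_k$.

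**Theorem 1.** *Let $n\ge1$ and $\alpha\in(0,1)$. For exchangeable inputs and any adversary as in Section 2, with probability at least $1-\alpha$ EStochAd satisfies*

$$
R_n\le10\sqrt{n\log N}+5\sqrt{n\log\frac2\alpha}.\tag{3}
$$

*In particular, if $\mathcal H$ has VC dimension $d$ and $1\le d\le n$, then $\log N$ may be replaced by $d\log(en/d)$, and (1) follows.*

Let $q_t=\sum_{g\in H_k}p_t(g)\ell_t(g)$ be the probability that the draw in round $t\in I_k$ errs. Given $h\in\mathcal H$, let $g_k\in H_k$ be its representative in epoch $k$. The regret against $h$ equals

$$
\sum_{t=1}^n\big(\ell_t(h_t)-q_t\big)
+\sum_k\sum_{t\in I_k}\big(q_t-\ell_t(g_k)\big)
+\sum_k\sum_{t\in I_k}\big(\ell_t(g_k)-\ell_t(h)\big).\tag{4}
$$

The first lemma controls the last sum. It is the only place where the randomness of the inputs is used.

**Lemma 1.** *Let $r\ge1$ be an integer. For exchangeable inputs, the following holds with probability at least $1-\binom N2 2^{-r}$. Whenever two hypotheses of $\mathcal H$ disagree for the first time in round $\tau$, they disagree in at most $r$ of the rounds $t\le n$ with $t<2\tau$.*

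*Proof.* An independent uniform shuffle does not change the law of the inputs. So it suffices to consider $n$ fixed points, possibly repeated, presented in uniformly random order. There are at most $N$ patterns on these points, and they are fixed before the shuffle.

Take two patterns that differ in more than $r$ places, since no other pair can violate the claim. Their disagreement times $\tau_1<\tau_2<\cdots$ form a uniformly random subset of $\{1,\dots,n\}$ of a fixed size. Hence, given $\tau_{r+1}=s$, the set $\{\tau_1,\dots,\tau_r\}$ is distributed as $r$ draws without replacement from $\{1,\dots,s-1\}$.

The pair violates the claim exactly when $s<2\tau_1$, that is, when all $r$ draws exceed $s/2$. At most half of the numbers $1,\dots,s-1$ exceed $s/2$, and removing one that does only lowers this proportion. The probability of a violation is therefore at most $2^{-r}$, whatever $s$ is. Summing over the pairs completes the proof. ∎

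The other two sums in (4) are handled by the textbook analysis of exponential weights [3], which we include for completeness.

**Lemma 2.** *(a) For every realization of the game, every epoch $k$ and every $g\in H_k$,*

$$
\sum_{t\in I_k}\big(q_t-\ell_t(g)\big)\le\sqrt{2^k\log N}.
$$

*(b) With probability at least $1-\alpha/2$,*

$$
\sum_{t=1}^n\big(\ell_t(h_t)-q_t\big)\le\sqrt{\frac n2\log\frac2\alpha}.
$$

*Proof.* Both parts come from Hoeffding's estimate [4],

$$
1-q+qe^\theta\le e^{\theta q+\theta^2/8}\qquad(0\le q\le1,\ \theta\in\mathbb R).\tag{5}
$$

It holds because the logarithm of the left side has value $0$ and slope $q$ at $\theta=0$, and its second derivative is $v(1-v)\le1/4$, where $v=qe^\theta/(1-q+qe^\theta)$.

(a) If $N_k=1$ the sum is zero, so assume $N_k>1$. The total weight starts at $N_k$, is multiplied by $1-q_t+q_te^{-\eta_k}$ in round $t$, and is never below the weight of $g$. By (5),

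$$
\exp\Big(-\eta_k\sum_{t\in I_k}\ell_t(g)\Big)\le N_k\exp\Big(-\eta_k\sum_{t\in I_k}q_t+\frac{2^k\eta_k^2}{8}\Big).
$$

Taking logarithms bounds the sum in (a) by

$$
\frac{\log N_k}{\eta_k}+\frac{2^k\eta_k}{8}=\frac{5\sqrt2}{8}\sqrt{2^k\log N_k}\le\sqrt{2^k\log N}.
$$

(b) Call the sum $M$. Given everything that precedes the draw of $h_t$, including $y_t$, the loss $\ell_t(h_t)$ is Bernoulli with mean $q_t$. Applying (5) round by round gives $\mathbb E e^{\theta M}\le e^{n\theta^2/8}$. For $u>0$, Markov's inequality with $\theta=4u/n$ yields $\Pr(M>u)\le e^{-2u^2/n}$. This equals $\alpha/2$ at the stated threshold. ∎

It remains to add the three terms.

*Proof of Theorem 1.* Take

$$
r=\Big\lceil\log_2\frac{N^2}{\alpha}\Big\rceil\le3\log N+\frac32\log\frac2\alpha .
$$

Then $\binom N2 2^{-r}\le\alpha/2$, so the events of Lemma 1 and Lemma 2(b) hold together with probability at least $1-\alpha$. Suppose that they hold, and let $h\in\mathcal H$ be arbitrary.

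If $h$ and $g_k$ ever disagree, they first do so at a time $\tau\ge2^k$, so epoch $k$ ends before $2\tau$. Thus they disagree in at most $\min(r,2^k)\le\sqrt{2^kr}$ rounds of $I_k$. In its other rounds their losses are equal. By (4) and Lemma 2,

$$
R_n\le\sqrt{\frac n2\log\frac2\alpha}+\big(\sqrt{\log N}+\sqrt r\big)\sum_{k=0}^{\lfloor\log_2 n\rfloor}2^{k/2}.
$$

The geometric sum is at most $(2+\sqrt2)\sqrt n$, and $\sqrt r\le\sqrt{3\log N}+\sqrt{\tfrac32\log(2/\alpha)}$. Since

$$
(2+\sqrt2)(1+\sqrt3)<10\qquad\text{and}\qquad\sqrt{1/2}+(2+\sqrt2)\sqrt{3/2}<5,
$$

we obtain (3). Finally, (1) follows from (2), because $c_1>10$ and $c_2>5$. ∎

**Remark (short horizons).** Bound (1) is printed in [1] for every $n>0$, but nothing of substance is lost by taking $n\ge d$. For $0.37d\le n<d$ its right side exceeds $n$, so it holds trivially. For $n<d/e\approx0.368d$ it is undefined.

In the narrow range between these, (1) can be false. Let the inputs be uniform on $d$ points, let $\mathcal H$ contain all binary functions on them, and label by a uniformly random member of $\mathcal H$. For $n=\lceil d/e\rceil$, each input is new with probability at least $1-1/e$, and the learner then errs with probability $1/2$. So $\mathbb E R_n\ge n/4$, and since $R_n\le n$ we get $\Pr(R_n>n/8)\ge1/7$. Yet $d\log(en/d)\le e$, so for $\alpha=1/8$ the right side of (1) is $o(n)$ as $d\to\infty$. Bound (3) holds for every $n$.

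## 4 Related Works

The algorithm, and the separation of the forecaster's regret from the cost of using representatives, are due to Lazaric and Munos [1]. Lemma 2 is standard [3, 4].

Fixing a sample, shuffling it and taking a union bound over patterns goes back to Vapnik and Chervonenkis [5]. For one fixed split of the sample into halves, the estimate $2^{-r}$ is the counting step in Haussler and Welzl's proof of the $\varepsilon$-net theorem [6]. Lemma 1 is a variant of that step. The rest of their proof, which relates the sample to a distribution, is not needed here.

In the hybrid setting, the closest work is that of Wu, Grama and Szpankowski [7]. They use a symmetry argument to control the same quantity, the future disagreement of hypotheses that agree on the past. They treat more general input processes and bound the expected regret of a different algorithm, whose epochs are adaptive and must be counted. Wu, Heidari, Grama and Szpankowski [8] already use a single permutation of the whole sample, and observe that exchangeability suffices.

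The step we have not seen in these works is to condition on the disagreement time $\tau_{r+1}$ rather than fix a split. The classical count could be applied to each epoch separately, with a sample, a set of patterns and a failure event for each. Conditioning on $\tau_{r+1}$ lets each pair of patterns determine its own split, so one count serves every epoch, including the incomplete last one.

Table 1 lists what each proof needs in addition to Sauer's lemma and exponential weights.

| Proof | Algorithm | Additional ingredients |
|---|---|---|
| [1] | EStochAd | VC uniform convergence, a VC bound for the disagreement class, three failure events per epoch |
| [7] | Adaptive epochs | Symmetry argument, a bound on the random number of epochs |
| [8] | Sequential cover | One-inclusion predictor, reversed martingale, enumeration of error sets |
| [9] | Sequential cover | Subcube weights, a deletion inequality, random ordering, arithmetic coding |
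| This paper | EStochAd | Lemma 1, two failure events in total |

*Table 1. Routes to a VC regret bound when the input distribution is unknown.*

The heavier methods achieve things that ours does not. The covers of [8], and the tight covers of Wu and Szpankowski [9], give polylogarithmic and logarithmic regret respectively under the logarithmic loss. Buzaglo and Hazan [10] obtain an oracle-efficient algorithm for i.i.d. inputs, with an extra factor $\log^2 n$ in expected regret.

## 5 Conclusions

The regret bound for EStochAd follows from Sauer's lemma, the usual analysis of exponential weights, and the fact that $r$ draws without replacement all land in a given half with probability at most $2^{-r}$. The input distribution never has to be estimated, which is why exchangeability is enough. The argument does not reduce the cost of maintaining the sets $H_k$, and it leaves the factor $\sqrt{\log(en/d)}$ in place.
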